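\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\floatname{algorithm}{Method}

\newcommand{\Dual}{\textsc{Dual}}
\newcommand{\Expand}{\textsc{Expand}}
\newcommand{\Rec}{\textsc{Reconstruct}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\TRIV}{\mathtt{TRIV}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Quasi-Polynomial Threshold for Certifying Greedy\\ from Function Values on Random Clique Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
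\maketitle

\begin{abstract}
An instance specific method for submodular maximization evaluates the objective on some sets and deduces an upper bound on the optimum. The method \Dual{} of Balkanski, Qian and Singer often proves in this way that greedy is nearly optimal. We study how much more can be proved by a method that sees only function values and is \emph{sound}, meaning that its bound is never wrong on a monotone submodular function.

Our instances are random. Given a uniformly random graph on $n$ vertices and a constant $r\ge2$, the goal is to choose $\lfloor n/r\rfloor$ vertices that meet as many $r$-cliques as possible. With high probability greedy is a $1-o(1)$ approximation, but \Dual{} certifies only $1-(1-1/r)^r\pm o(1)$, a ratio that tends to the worst-case $1-1/e$ as $r$ grows. We prove that no sound method with $n^{o(\log n)}$ evaluations improves this ratio by a constant, even if it knows which instance to expect.

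We also find the leading exponent of the number of evaluations needed to certify $1-o(1)$. This number is $n^{(1/2\pm o(1))\log_2 n}$. The upper bound comes from a deterministic method that recovers any submodular function, together with a proof of its identity, at a cost polynomial in the number of cliques of its interaction graph. The lower bound is unconditional and hides a better solution in cliques of logarithmic size.
\end{abstract}

\section{Introduction}

Greedy is a $1-1/e$ approximation for maximizing a monotone submodular function under a cardinality constraint \cite{NWF78}, and polynomially many evaluations cannot guarantee more \cite{NW78}. On a particular instance it may do much better. Balkanski, Qian and Singer \cite{BQS21} designed a method, \Dual, that can prove this when it happens. It computes an upper bound on the optimum from function values alone, and in their experiments the resulting ratio is often above $0.95$. On the two large instances that they also solve by integer programming, the true ratio is higher still.

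It is natural to try to close such a gap with more evaluations and more careful inference. The classical lower bounds show that this must fail on some inputs, but those inputs are perfectly symmetric: the value of a set depends only on its size. An instance specific method is meant for inputs that were not designed to defeat it.

\begin{center}
\emph{On a typical instance where greedy is nearly optimal,\\ how many function values does it take to prove that it is?}
\end{center}

We study this question for coverage objectives on random graphs. Fix $r\ge2$. For a graph $G$, the \emph{clique coverage} function $f_G(S)$ counts the $r$-cliques that contain a vertex of $S$. For $r=2$ this is the objective of maximum $k$-vertex cover. A method is \emph{sound} if, like \Dual, it returns a valid upper bound for every monotone submodular function.

\paragraph{Our contribution.}
Let $G\sim G(n,p)$ with $p\le1/2$, and suppose that $L=\log n/\log(1/p)$ tends to infinity. For a uniformly random graph, $L=\log_2n$. Let $k=\lfloor n/r\rfloor$ and $\rho_r=1-(1-1/r)^r$. With high probability greedy is a $1-o(1)$ approximation for $f_G$, and sound methods can certify the following (Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}).

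\begin{center}
\begin{tabular}{lll}
Method & Evaluations & Certified ratio for greedy\\ \hline
\Dual & $O(n)$, or any larger number & $\rho_r\pm o(1)$\\
any sound method & $n^{o(L)}$ & at most $\rho_r+o(1)$\\
any sound method & $n^{\beta L}$, for fixed $\beta<1/2$ & at most $1-\Omega(1)$\\
\Rec & $n^{L/2+O(1)}$ & the true ratio, $1-o(1)$
\end{tabular}
\end{center}

Thus on almost every graph \Dual{} is asymptotically optimal among sound methods with $n^{o(\log n)}$ evaluations. We prove this for every $k$, not only for $\lfloor n/r\rfloor$. The lower bounds concern the size of a proof, so they hold even when the sets to evaluate are chosen with full knowledge of $G$ and unlimited computation.

The method \Rec{} applies to every submodular function (Theorem~\ref{thm:rec}). It also shows that the condition $L\to\infty$ is needed. When $L\ge2r$ is constant, \Dual{} still certifies only $\rho_r\pm o(1)$, while a sound method certifies $1-o(1)$ in polynomial time (Corollary~\ref{cor:sparse}).

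Our lower bounds do not apply to methods that may assume that $f$ is a coverage function. For randomized methods that may err, we prove them only when function values are rounded (Theorem~\ref{thm:mc}).

\subsection{Technical overview}

Two elements \emph{interact} if one of them can change the marginal contribution of the other. For $f_G$, only adjacent vertices interact. In Section~\ref{sec:rec} we show that submodularity lets a method verify the absence of interactions. If the marginal contribution of $a$ is the same with none and with all of its non-neighbors, then it is the same with any subset of them. This reduces the problem to four problems on the neighborhood of $a$, and the recursion visits the cliques of the graph.

Section~\ref{sec:cover} proves a counting lemma for weighted cliques and uses it to analyze \Dual.

In Section~\ref{sec:lb} we are given a collection $\Q$ of evaluated sets, and we build a monotone submodular function that agrees with $f_G$ on $\Q$ and has a larger optimum. The usual approach plants a random set $O$ and changes the function only on the exponentially rare sets that are correlated with $O$. That approach cannot work here, because by Section~\ref{sec:rec} quasi-polynomially many values determine $f_G$ completely.

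We use a low-degree perturbation instead. We first describe a planted instance by a polynomial in two variables, the densities of a set inside and outside $O$. This polynomial agrees with the unplanted one to order $\Theta(L)$ where the densities are equal. Next we replace each monomial of degree $t$ by a sum over the $t$-cliques of $G$, so that no new interaction is created. The high order of agreement makes the perturbation very small on any fixed set, and an orthogonal projection then makes it exactly zero on $\Q$. Cliques of size about $L$ are the most numerous, and there are $n^{(1/2+o(1))L}$ of them. The construction can use cliques of nearly this size, which is why the two bounds meet.

\subsection{Related work}

\paragraph{Instance specific upper bounds.}
Following \cite{BQS21}, Chakrabarty and Cote \cite{CC23} gave a primal-dual algorithm whose certificate always proves a $1-1/e$ approximation, and Zhang, Tang and Tang \cite{ZTT26} gave data-dependent bounds for knapsack constraints. Our lower bounds cover every bound that follows from function values, monotonicity and submodularity. Balkanski, Chatzitheodorou and Sentenac \cite{BCS26} study the average-case performance of greedy for maximum coverage, whereas our subject is the cost of certifying it.

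\paragraph{Oracle lower bounds.}
The closest results are the bound of Nemhauser and Wolsey \cite{NW78} and the symmetry gap technique \cite{MSV08,V13}. They give exponential lower bounds at symmetric functions. In particular, $\rho_r$ is the optimal worst-case ratio for $k=n/r$ \cite{V13,FSS24}, and clique coverage on the complete graph is the integrality gap instance of \cite{FSS24}. Our two-variable function is a polynomial version of the symmetry gap construction. What is new is that we realize it around a given random instance, with a bound that is tight in the exponent.

\paragraph{Recovering and extending set functions.}
Chakrabarty and Huang \cite{CH12} recover a function with polynomially many evaluations under the promise that it is a coverage function on a universe of polynomial size. The function $f_G$ is of this kind, so our lower bound measures the cost of not having the promise. Extensions of partial submodular functions are studied in \cite{SV14,BK18}.

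\paragraph{Tools.}
The test behind \Rec{} extends the classical fact that a single equality certifies that a submodular function is a direct sum (see \cite{C83}). The counting lemma is a second moment argument in the style of \cite{CGW89}. Weighting cliques according to their size is familiar from lower bounds for planted clique \cite{FK03}. Polynomials without low-order terms were studied by Lorentz \cite{L77}, and perturbations orthogonal to all queries appear in lower bounds for submodular minimization \cite{GPRW20}.

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$, $S+a=S\cup\{a\}$ and $f_S(T)=f(S\cup T)-f(S)$. A function $f:2^N\to\R$ is monotone if $f_S(a)\ge0$, and submodular if $f_S(a)\ge f_{S+b}(a)$, for all $S$ and distinct $a,b\notin S$. All objectives satisfy $f(\emptyset)=0$. Let $\OPT_k(f)=\max_{|S|\le k}f(S)$. The best bound implied by the values of $f$ on a collection $\Q\subseteq2^N$ is
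\[
U_k(f,\Q)=\sup\{\OPT_k(f'): f' \text{ is monotone submodular and } f'=f \text{ on }\Q\}.
\]
A method is sound if it returns at least $\OPT_k(f)$ for every monotone submodular $f$ and every outcome of its random choices. If a run of a sound method evaluates $f$ on $\Q$, then it returns at least $U_k(f,\Q)$, because the same run occurs for each $f'$ above. A bound $U$ \emph{certifies} the ratio $f(S)/U$ for a solution $S$.

We recall \Dual{} \cite{BQS21}. Given a function $g$, sort the elements so that $g(a_1)\ge g(a_2)\ge\cdots$. For $j=1,\dots,k$, let $v_j$ be the largest $v$ such that the first index $i$ with $g(\{a_1,\dots,a_i\})\ge v_1+\dots+v_{j-1}+v$ exists and has $g(a_i)\ge v$. \Dual{} takes a collection $\mathcal S$, computes $f(S)+\sum_jv_j$ with $g=f_S$ for each $S\in\mathcal S$, and returns the minimum of these numbers and $f(N)$.

We write $x\pm\epsilon$ for a number within $\epsilon$ of $x$. Implicit constants may depend on $r$ and on other fixed parameters, and $n$ is assumed large in asymptotic statements.

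\section{Exact Bounds for Functions with Few Cliques}\label{sec:rec}

This section gives a sound method that determines the whole function, and hence its optimum.

\begin{definition}
The \emph{interaction graph} $G_f$ joins distinct $a,b\in N$ if $f_S(a)\neq f_{S+b}(a)$ for some $S\subseteq N\setminus\{a,b\}$. For a graph $G$, let $\cl(G)=\sum_K4^{|K|}$, where $K$ ranges over all cliques, including $\emptyset$.
\end{definition}

Every subset of a clique is a clique, so $\cl(G)$ is at most the cube of the number of cliques.

Method~\ref{alg:expand} works with a guess $\hat G$ for the interaction graph. It either fails or returns the multilinear polynomial that represents $T\mapsto f(B\cup T)$ on the subsets $T$ of $V$.

\begin{algorithm}[H]
\caption{\Expand$(B,V)$}\label{alg:expand}
\begin{algorithmic}
\STATE \textbf{input} disjoint sets $B,V\subseteq N$, function $f$, graph $\hat G$
\FOR{$a\in V$}
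\STATE split $\{b\in V:b<a\}$ into the $\hat G$-neighbors $V_a$ of $a$ and the non-neighbors $W_a$
\STATE $P_a\leftarrow\Expand(B+a,V_a)-\Expand(B,V_a)$
\STATE $P'_a\leftarrow\Expand((B\cup W_a)+a,V_a)-\Expand(B\cup W_a,V_a)$
\STATE \textbf{if} $P_a\ne P_a'$ \textbf{then} stop all calls and \textbf{fail}
\ENDFOR
\STATE \textbf{return} $f(B)+\sum_{a\in V}x_aP_a$
\end{algorithmic}
\end{algorithm}

\paragraph{The analysis.}
We show that a returned polynomial is correct whatever the guess was (Lemma~\ref{lem:correct}), and that a failure improves the guess (Lemma~\ref{lem:fail}).

\begin{lemma}\label{lem:correct}
Let $f$ be submodular and $\hat G$ arbitrary. If $\Expand(B,V)$ returns a polynomial, then its value at the indicator vector of each $T\subseteq V$ is $f(B\cup T)$.
\end{lemma}
\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ being immediate. For $a\in T$ let $T_a=\{b\in T:b<a\}$. Then $T\cap V_a\subseteq T_a\subseteq(T\cap V_a)\cup W_a$. By induction and submodularity,
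\[
P_a(T\cap V_a)\ge f_{B\cup T_a}(a)\ge P'_a(T\cap V_a).
\]
Since $P_a=P'_a$, both are equalities. Summing over $a\in T$ gives $f(B\cup T)-f(B)$.
\end{proof}

\begin{lemma}\label{lem:fail}
After a failure, $2n$ further evaluations find an edge of $G_f$ that is not in $\hat G$.
\end{lemma}
\begin{proof}
Let $T\subseteq V_a$ be a minimal set whose monomial has different coefficients in $P_a$ and $P_a'$. Then $P_a(T)\ne P'_a(T)$, so $f_{B\cup T}(a)\ne f_{B\cup T\cup W_a}(a)$ by Lemma~\ref{lem:correct}. Add the elements of $W_a$ one at a time. Some $b\in W_a$ changes the marginal contribution of $a$, and $\{a,b\}$ is the required edge.
\end{proof}

The method \Rec{} starts with the edgeless graph $\hat G$ and calls $\Expand(\emptyset,N)$. After each failure it adds the edge from Lemma~\ref{lem:fail} and starts again.

\begin{theorem}\label{thm:rec}
For every submodular $f$, \Rec{} returns the multilinear polynomial of $f$. It uses $O(n^2\,\cl(G_f))$ evaluations and a number of arithmetic operations polynomial in $n$ and $\cl(G_f)$. No other submodular function agrees with $f$ on the evaluated sets.
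\end{theorem}
\begin{proof}
We always have $\hat G\subseteq G_f$, so there are at most $\binom n2$ failures. The elements $a$ chosen along a branch of the recursion form a clique of $\hat G$, listed in decreasing order. Each choice leads to four calls. Hence one attempt makes at most $\cl(G_f)$ calls, each with one evaluation. All monomials that occur are cliques of $\hat G$, which bounds the arithmetic. The output is correct by Lemma~\ref{lem:correct}. A submodular function that gives the same answers produces the same output, so it equals $f$.
\end{proof}

Computing $\OPT_k(f)$ from the output needs no more evaluations, although in general it may take exponential time. We next bound the cost on random graphs.

\begin{lemma}\label{lem:cliques}
Let $G\sim G(n,p)$ with $p=n^{-1/L}$ and $L\ge1$. With high probability $\cl(G)\le n^{L/2+2}$, and \Rec{} uses $O(n^{L/2+4})$ evaluations on $f_G$.
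\end{lemma}
\begin{proof}
Here and below, let
\[
M_t=n^tp^{\binom t2}=n^{t-t(t-1)/(2L)}.
\]
The exponent is at most $L/2+1/2+1/(8L)$. Thus $\E\,\cl(G)\le\sum_t4^tM_t/t!\le e^4n^{L/2+1}$, and Markov's inequality applies. The interaction graph of $f_G$ is a subgraph of $G$.
\end{proof}

\section{Instance Specific Approximations for Clique Coverage}\label{sec:cover}

We isolate the one property of random graphs that the lower bounds use, derive a counting lemma from it, and determine what \Dual{} certifies.

\subsection{Typical graphs}

Let $p=n^{-1/L}\le1/2$, so that $L\le\log_2n$. Fix $\gamma\in(0,1/2]$ and let $\eta=n^{-\gamma/3}$. Let $D$ be an integer with $r\le D\le(1-\gamma)L$, so that $np^D\ge n^\gamma$. We write $\Gamma(K)$ for the set of vertices adjacent to all of $K$, with $\Gamma(\emptyset)=N$.

\begin{definition}
A graph on $N$ is \emph{typical} if $|\Gamma(K)|=(1\pm\eta)np^{|K|}$ for all $K\subseteq N$ with $|K|\le D$.
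\end{definition}

The graph $G(n,p)$ is typical with high probability. Indeed, by the Chernoff bound a given $K$ fails with probability $\exp(-\Omega(n^{\gamma/3}))$, and there are $\exp(O(\log^2n))$ sets $K$. From now on $G$ is typical. In particular, it has $(1\pm\eta)^tM_t$ ordered $t$-cliques for each $t\le D$.

For \emph{weights} $g,g_1,\dots,g_j:N\to\R$, define
\[
\avg gK=\frac1{np^{|K|}}\sum_{a\in\Gamma(K)}g(a),\qquad
\Lambda_K(g_1,\dots,g_j)=\frac{M_{|K|}}{M_{|K|+j}}\sum_{(a_1,\dots,a_j)}\ \prod_{i=1}^jg_i(a_i),
\]
where the last sum is over the ordered $j$-cliques in $\Gamma(K)$. The form $\Lambda_K$ is symmetric in its arguments and equals $1$ for $j=0$. Since $M_{t+1}/M_t=np^t$,
\begin{equation}\label{eq:rec}
\Lambda_K(g_1,\dots,g_j)=\avg{\,a\mapsto g_1(a)\Lambda_{K+a}(g_2,\dots,g_j)\,}{K}.
\end{equation}

\begin{lemma}\label{lem:mix}
If $|K|\le D-2$ and $|g|\le r$, then $\big\langle\, a\mapsto|\avg g{K+a}-\avg gK|\,\big\rangle_K=O(\sqrt\eta)$.
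\end{lemma}
\begin{proof}
Let $\nu=np^{|K|}$ and let $A$ be the adjacency matrix. For $a\in\Gamma(K)$ we have
$\avg g{K+a}-\avg gK=\nu^{-1}\sum_{b\in\Gamma(K)}g(b)(A_{ab}/p-1)$.
Squaring and applying $\avg\cdot K$ in the variable $a$ gives
\[
\frac1{\nu^2}\sum_{b,c\in\Gamma(K)}g(b)g(c)\left(\frac{|\Gamma(K+b+c)|}{\nu p^2}-\frac{|\Gamma(K+b)|}{\nu p}-\frac{|\Gamma(K+c)|}{\nu p}+\frac{|\Gamma(K)|}{\nu}\right).
\]
The bracket is $O(\eta)$ for $b\ne c$ and $O(1/p)$ for $b=c$. The total is $O(\eta+1/(\nu p))=O(\eta)$. The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:count}
Let $|K|+j\le D$. Suppose that $|g_i|\le r$, and that $\avg{|g_i|}J\le C_i$ for all $|J|\le D$, where $C_i\ge1$. Then
\[
\Big|\Lambda_K(g_1,\dots,g_j)-\prod_i\avg{g_i}K\Big|\le Cj^2\sqrt\eta\prod_iC_i
\]
for a constant $C$ that depends only on $r$.
\end{lemma}
\begin{proof}
We use induction on $j$. There is no error for $j\le1$. For $j\ge2$, replace $\Lambda_{K+a}(g_2,\dots,g_j)$ in \eqref{eq:rec} by $\prod_{i\ge2}\avg{g_i}{K+a}$. Since $\avg{|g_1|}K\le C_1$, this costs at most $C(j-1)^2\sqrt\eta\prod_iC_i$. Then replace the factors $\avg{g_i}{K+a}$ by $\avg{g_i}K$ one at a time. By Lemma~\ref{lem:mix} and $|g_1|\le r$, each of these $j-1$ steps costs at most $C\sqrt\eta\prod_iC_i$, if $C$ is large enough.
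\end{proof}

\subsection{Warm-up: What \Dual{} certifies}

Let $f=f_G$ and let $m=f(N)$ be the number of $r$-cliques. We represent a set $S$ by the indicator vector $y=\one_{N\setminus S}$ of its \emph{complement}. With $r$ arguments in $\Lambda_\emptyset$, we have
\begin{equation}\label{eq:F}
f(S)=m-\frac{M_r}{r!}F(y),\qquad\text{where } F(y)=\Lambda_\emptyset(y,\dots,y)\ \text{ and }\ m=(1\pm O(\eta))\frac{M_r}{r!}.
\end{equation}
By typicality every singleton has value $(1\pm O(\eta))rm/n$. The trivial upper bound $\min\{f(N),k\max_af(a)\}$ is therefore $(1\pm o(1))\TRIV_k$, where
\[
\TRIV_k=m\cdot\min\{1,rk/n\}.
\]

\begin{proposition}\label{prop:dual}
Let $G$ be typical.
\begin{enumerate}
\item[(a)] Every set $S$ has $f(S)=m\big(1-(1-|S|/n)^r\pm O(\sqrt\eta)\big)$.
\item[(b)] If $\emptyset\in\mathcal S$, then \Dual{} returns at most $(1+o(1))\TRIV_k$ for every $k$.
\item[(c)] For $k=\lfloor n/r\rfloor$ and every $\mathcal S$, even $\mathcal S=2^N$, \Dual{} returns $(1-o(1))m$. It thus certifies $\rho_r\pm o(1)$ for greedy, whose true ratio is $1-o(1)$.
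\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from \eqref{eq:F} and Lemma~\ref{lem:count}. Part (b) holds because $v_j\le\max_af(a)$.

For (c), fix $S$ and let $w=1-|S|/n$. For $a\notin S$, Lemma~\ref{lem:count} gives $f_S(a)=(rm/n)(\avg y{\{a\}}^{r-1}\pm o(1))$. By Lemma~\ref{lem:mix} and Markov's inequality, $\avg y{\{a\}}=w\pm o(1)$ for all but $o(n)$ vertices $a$. Hence there is $\tau=(rm/n)\max\{0,w^{r-1}-o(1)\}$ such that $A=\{a:f_S(a)\ge\tau\}$ contains all but $o(n)$ elements of $N\setminus S$. By (a), $f(S\cup A)=m-o(m)$.

The set $A$ is a prefix of the order that \Dual{} uses for $f_S$. So $v_j\ge\min\{\tau,f_S(A)-\sum_{i<j}v_i\}$ and $v_j\ge0$ for each $j$, which gives $\sum_jv_j\ge\min\{k\tau,f_S(A)\}$. Finally,
\[
f(S)+k\tau\ge m(1-w^r+w^{r-1}-o(1))\ge m-o(m).
\]
All error terms are uniform in $S$. The statement about greedy follows from (a).
\end{proof}

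On polynomially sparse graphs, this entire gap can be closed efficiently.

\begin{corollary}\label{cor:sparse}
Let $L\ge2r$ be constant, $p=n^{-1/L}$ and $k=\lfloor n/r\rfloor$. There is a deterministic sound method that, with high probability over $G\sim G(n,p)$, runs in polynomial time on $f_G$ and certifies $1-o(1)$ for greedy. On the same instances \Dual{} certifies $\rho_r\pm o(1)$ for every $\mathcal S$.
\end{corollary}
\begin{proof}
Take $\gamma=1/2$ and $D=r$. Run \Rec, which takes polynomial time by Lemma~\ref{lem:cliques}, and let $G'$ be the graph of the quadratic monomials of its output. In time $n^{O(r)}$, check that $G'$ is typical and that the output is the polynomial of $f_{G'}$. If so, return the upper bound from Proposition~\ref{prop:dual}(a) with $|S|=k$. Otherwise return $f(N)$. This method is sound. In a typical $G$ every edge lies in an $r$-clique, so $G'=G$ and both checks succeed.
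\end{proof}

\section{A Lower Bound for All Sound Methods}\label{sec:lb}

We now construct a function that agrees with $f=f_G$ on a given collection of sets and has a larger optimum. Section~\ref{sec:poly} builds a polynomial in two variables, Section~\ref{sec:transfer} transfers it to the cliques of $G$, and Section~\ref{sec:proj} makes the agreement exact.

\subsection{A planted polynomial}\label{sec:poly}

The variables $u,v\in[0,1]$ will be the densities of $y$ inside and outside a hidden set of about $n/r$ elements. We also use the coordinates
\[
w=\frac{u+(r-1)v}r,\qquad z=v-u.
\]
The function $F$ corresponds to $w^r$. An instance in which the hidden set covers everything corresponds to $uv^{r-1}$. We need a polynomial that resembles the second and agrees with the first to high order at $z=0$. Let
\[
\psi(\theta)=(1-1/r)\,\theta\,(1-\theta/r)^{r-1}.
\]
Since $\psi'(\theta)=(1-1/r)(1-\theta/r)^{r-2}(1-\theta)$, the function $\psi$ is concave and strictly increasing on $[0,1]$. Also $\psi(\theta)\le\theta$ and $\psi(1)=1-\rho_r$.

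\begin{lemma}\label{lem:poly}
For all integers $d,d'\ge1$ there is a polynomial
\[
H=\sum_{s=0}^{d'}\sum_{\ell=2}^rc_{\ell,s}\,w^{r-\ell}z^{\ell+2d+2s}
\]
with $\|H\|:=\sum|c_{\ell,s}|=O\big(d\binom{d+d'}d2^{d'}\big)$ such that $\Phi(u,v)=w^r+H$ has the following properties.
\begin{enumerate}
\item[(a)] All first and second partial derivatives of $\Phi$ in $(u,v)$ are nonnegative on $[0,1]^2$.
\item[(b)] $0\le\Phi(0,1)\le\psi\big(\sqrt{d/(d+d')}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, define
\[
\zeta=\mathrm{sign}(z)\max\{|z|-\theta,0\},\qquad\tilde u=w-\frac{r-1}r\zeta,\qquad\tilde v=w+\frac\zeta r,\qquad\Phi_\theta=\tilde u\tilde v^{r-1}.
\]
The point $(\tilde u,\tilde v)$ lies on the segment from $(w,w)$ to $(u,v)$, so its coordinates are nonnegative. It equals $(w,w)$ where $|z|\le\theta$, and it is a fixed translate of $(u,v)$ on each of the regions $z\ge\theta$ and $z\le-\theta$. Hence $\tilde u$ and $\tilde v$ are continuous and nondecreasing in $u$ and $v$. In all three regions,
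\[
\partial_u\Phi_\theta=\tilde v^{r-1},\qquad\partial_v\Phi_\theta=(r-1)\tilde u\tilde v^{r-2}.
\]
Both derivatives are therefore continuous, nonnegative and nondecreasing in both variables. The same holds for $\Phi=\E\,\Phi_\theta$, where $\theta\in[0,1]$ has the probability density
\[
\mu(\theta)=2d\binom{d+d'}d\theta^{2d-1}(1-\theta^2)^{d'}.
\]

We check that $\Phi$ is a polynomial of the stated form. Expanding gives $\Phi_\theta=w^r+\sum_{\ell=2}^re_\ell w^{r-\ell}\zeta^\ell$, with constants $e_\ell$ that depend only on $r$, because the term linear in $\zeta$ cancels. Since $\mu$ is an odd polynomial, the identity
\[
\E\,\zeta^\ell=\int_0^z(z-\theta)^\ell\mu(\theta)\,d\theta
\]
holds for negative as well as positive $z\in[-1,1]$. For $i\ge1$, the integral $\int_0^z(z-\theta)^\ell\theta^{i-1}d\theta$ is $z^{\ell+i}$ times a number in $(0,1]$. Expanding $\mu$ now gives the form of $H$ and the bound on $\|H\|$, and (a) follows.

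Finally, $\Phi_\theta(0,1)=\psi(\theta)$. The variable $\theta^2$ has the $\mathrm{Beta}(d,d'+1)$ distribution, so $\E\theta\le\sqrt{d/(d+d'+1)}$. Jensen's inequality gives (b).
\end{proof}

\subsection{Transferring the polynomial to cliques}\label{sec:transfer}

Assume from now on that $L\to\infty$. Fix constants $\alpha,\alpha'>0$ and $\gamma\in(0,1/2]$ such that
\begin{equation}\label{eq:params}
2\alpha+2\alpha'<1-\gamma,\qquad
\alpha\log_2\frac{\alpha+\alpha'}\alpha+\alpha'\log_2\frac{\alpha+\alpha'}{\alpha'}+\alpha'<\frac\gamma{12}.
\end{equation}
Let $D=\lfloor(1-\gamma)L\rfloor$, and apply Lemma~\ref{lem:poly} with $d=\lceil\alpha L\rceil$ and $d'=\lceil\alpha'L\rceil$. The first condition gives $\deg H\le r+2d+2d'\le D$. The second, together with $2^L\le n$ and the entropy bound on binomial coefficients, gives $\|H\|\le n^{\gamma/12}$.

Put each vertex in the hidden set $O$ independently with probability $1/r$. Let $\xi(a)=-r$ for $a\in O$ and $\xi(a)=r/(r-1)$ otherwise. These variables are independent, have mean zero and satisfy $|\xi(a)|\le r$. We call $O$ \emph{balanced} if, for all $|K|\le D$,
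\[
r\avg{\one_O}K=1\pm2\eta\qquad\text{and}\qquad\frac r{r-1}\avg{\one_{N\setminus O}}K=1\pm2\eta.
\]
By the same Chernoff and union bounds as before, $O$ is balanced with probability $1-o(1)$.

For $y\in\{0,1\}^N$, define the perturbation
\[
h(y)=\sum_{\ell,s}c_{\ell,s}\,\Lambda_\emptyset\big(\underbrace{y,\dots,y}_{r-\ell},\ \underbrace{\xi y,\dots,\xi y}_{\ell},\ \underbrace{\xi(y-\tfrac12),\dots,\xi(y-\tfrac12)}_{2d+2s}\big),
\]
where products of weights are pointwise. In each term we call the first $r$ weights \emph{plain} and the others \emph{centered}. The plain weights will make the derivatives of $h$ small wherever those of $F$ are small. Centering keeps the counting error from growing exponentially with the degree. Indeed, for balanced $O$ we may take $C_i=1+2\eta$ for a centered weight and $C_i=3$ for a plain one. So Lemma~\ref{lem:count} applies to any sublist of the weights of a term with error $O(D^2\sqrt\eta)$.

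Both $F$ and $h$ are multilinear in $y$. For $J\subseteq N$, let $\partial_J$ be the mixed partial derivative in the variables $y(a)$, $a\in J$. On the cube this is also the corresponding finite difference. For $|J|\le2$,
\begin{equation}\label{eq:dF}
\partial_JF(y)=\frac{r!}{M_r}\cdot\#\{r\text{-cliques }E\supseteq J:\ y=1\text{ on }E\setminus J\}\ \ge0.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $O$ be balanced and let $\Delta=n^{-\gamma/13}$.
\begin{enumerate}
\item[(a)] For all $y\in\{0,1\}^N$ and $|J|\in\{1,2\}$, we have $\partial_J(F+h)(y)\ge-4\sqrt\Delta\,\partial_JF(y)$.
\item[(b)] $(F+h)(\one_{N\setminus O})=\Phi(0,1)\pm o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $J$ is not a clique, then $\partial_JF=\partial_Jh=0$. So let $J$ be a clique with $|J|\le2$, possibly empty. We compare the derivatives of $F$ and $h$ with those of $w^r$ and $H$ at the point
\[
u_J=\frac{r\avg{y\one_O}J}{1+2\eta},\qquad v_J=\frac{r\avg{y\one_{N\setminus O}}J}{(r-1)(1+2\eta)}.
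\]
This point lies in $[0,1]^2$ because $O$ is balanced. Its coordinates $w_J,z_J$ satisfy
\begin{equation}\label{eq:means}
\avg yJ=(1+2\eta)w_J,\qquad\avg{\xi y}J=(1+2\eta)z_J,\qquad\avg{\xi(y-\tfrac12)}J=\avg{\xi y}J\pm2\eta.
\end{equation}

Consider a term with weights $g_1,\dots,g_t$. Each $g_i(a)$ is affine in $y(a)$, with a slope $g_i'(a)$ equal to $1$ or $\xi(a)$. Summing over the positions that $J$ can occupy in an ordered clique gives
\begin{equation}\label{eq:leibniz}
M_{|J|}\,\partial_J\Lambda_\emptyset(g_1,\dots,g_t)=\sum_\pi\Big(\prod_{a\in J}g'_{\pi(a)}(a)\Big)\Lambda_J\big(g_i:i\notin\pi(J)\big),
\end{equation}
where $\pi$ ranges over the at most $D^2$ injections from $J$ to $\{1,\dots,t\}$. By Lemma~\ref{lem:count} and \eqref{eq:means}, each $\Lambda_J$ on the right is within $O(D^2\sqrt\eta)$ of a product with a factor $w_J$ for each remaining weight $y$ and a factor $z_J$ for each other remaining weight. After this replacement, the right side is the product rule for the operator
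\[
\mathcal D_J=\prod_{a\in J}\big(\partial_w+\xi(a)\partial_z\big)
\]
applied to the monomial of the term. Since $D^4\sqrt\eta\,n^{\gamma/12}=o(\Delta)$, we obtain
\begin{equation}\label{eq:approx}
M_{|J|}\partial_JF(y)=(\mathcal D_Jw^r)(u_J,v_J)\pm\Delta,\qquad M_{|J|}\partial_Jh(y)=(\mathcal D_JH)(u_J,v_J)\pm\Delta.
\end{equation}
For (b), take $J=\emptyset$ and $y=\one_{N\setminus O}$. Then $u_J=0$ and $v_J=1-O(\eta)$, and moving to $(0,1)$ changes $\Phi$ by $O(\eta D(1+\|H\|))=o(1)$.

For (a), let $\lambda=\Delta^{1/(2r)}$ and distinguish two cases.

\emph{Case 1: $w_J\ge\lambda$.} The operator $\partial_w+\xi(a)\partial_z$ equals $r\partial_u$ for $a\in O$ and $\frac r{r-1}\partial_v$ for $a\notin O$. Hence $\mathcal D_J\Phi\ge0$ on $[0,1]^2$ by Lemma~\ref{lem:poly}(a), and \eqref{eq:approx} gives $M_{|J|}\partial_J(F+h)\ge-2\Delta$. It also gives $M_{|J|}\partial_JF\ge\lambda^r-\Delta\ge\sqrt\Delta/2$. These two bounds prove (a).

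\emph{Case 2: $w_J<\lambda$.} Here $\partial_JF$ may be smaller than the error in \eqref{eq:approx}, so we compare the derivatives clique by clique. Take a form $\Lambda_J$ in \eqref{eq:leibniz} for a term of $h$. At least $r-|J|$ of its weights are plain, and a plain weight is at most $ry$ in absolute value. Applying \eqref{eq:rec} to $r-|J|$ plain weights gives
\[
\big|\Lambda_J(g_i:i\notin\pi(J))\big|\le r^r\,\Lambda_J(\underbrace{y,\dots,y}_{r-|J|})\cdot\max_E\big|\Lambda_E(\text{the other $t-r$ weights})\big|,
\]
where $E$ ranges over the $r$-cliques containing $J$. Since $\Gamma(E)\subseteq\Gamma(J)$, we have $\avg yE\le p^{-r}\avg yJ\le2\lambda n^{r/L}$. As $L\to\infty$, this implies
\[
|\avg{\xi(y-\tfrac12)}E|\le r\avg yE+2\eta\le\sqrt\lambda.
\]
Among the other $t-r$ weights, at most two are plain and at least $2d-2$ are centered. The product of their averages at $E$ is thus $O(\lambda^{d-1})$, which is $O(\eta)$ because $d\to\infty$. By Lemma~\ref{lem:count}, the maximum above is $O(D^2\sqrt\eta)$. Moreover, $\Lambda_J(y,\dots,y)\le M_{|J|}\partial_JF$ by \eqref{eq:leibniz}. Summing over injections and terms gives
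\[
|\partial_Jh|\le O(D^4\sqrt\eta\,\|H\|)\,\partial_JF\le\Delta\,\partial_JF,
\]
so $\partial_J(F+h)\ge0$.
\end{proof}

\subsection{Agreeing exactly on the evaluated sets}\label{sec:proj}

We now write $h$ as an inner product. For each ordered clique $T=(a_1,\dots,a_t)$ with $t=r+2d+2s$ and $0\le s\le d'$, let
\[
\phi_T(y)=\frac1{M_t}\prod_{i\le r}y(a_i)\prod_{i>r}\big(y(a_i)-\tfrac12\big),\qquad
X_T=\sum_{\ell=2}^rc_{\ell,s}\prod_{i>r-\ell}\xi(a_i).
\]
Then $h(y)=X\cdot\phi(y)$, and only the vector $X$ depends on $O$. Let
\[
\beta^\star=2\alpha(1-\alpha),\qquad\theta^\star=\sqrt{\alpha/(\alpha+\alpha')}.
\]
The next lemma says that $\phi(y)$ is short and that $X$ has little mass in any fixed direction.

\begin{lemma}\label{lem:cov}
For all $y\in\{0,1\}^N$, we have $\|\phi(y)\|_2^2\le n^{-(\beta^\star-o(1))L}$. The matrix $\E[XX^\top]$ has operator norm $\kappa\le n^{o(L)}$.
\end{lemma}
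\begin{proof}
There are at most $2M_t$ ordered $t$-cliques, and $M_t$ is increasing for $t\le D$. Hence $\|\phi(y)\|_2^2\le2D/M_{r+2d}$. Since $r+2d=(2\alpha+o(1))L$, we have $M_{r+2d}=n^{(\beta^\star\pm o(1))L}$.

Products of the $\xi(a)$ over two different vertex sets are orthogonal. So $\E[X_TX_{T'}]=0$ unless all entries of $T'$ after the first $r$ belong to $T$. For a given $T$, at most $n^rD^{D+1}$ tuples $T'$ have this property. Also $|X_T|\le\|H\|r^D$. The operator norm is at most the largest absolute row sum, so $\kappa\le n^{r+1}D^{D+1}r^{2D}$. This is $n^{o(L)}$ because $D\le L\le\log_2n$ and $L\to\infty$.
\end{proof}

Let $\Q$ be a collection of sets that contains $\emptyset$. Let $\Pi$ be the orthogonal projection onto the span of $\{\phi(\one_{N\setminus S}):S\in\Q\}$, which does not depend on $O$. With $\sigma=1/\log n$, define
\[
h^\circ(y)=\Pi X\cdot\phi(y),\qquad F'=F+(1-\sigma)(h-h^\circ),\qquad f'(S)=m-\frac{M_r}{r!}F'(\one_{N\setminus S}).
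\]

\begin{lemma}\label{lem:fool}
Fix $\beta<\beta^\star$ and suppose that $|\Q|\le n^{\beta L}+1$. Then $f'=f$ on $\Q$. With probability $1-o(1)$ over $O$, the function $f'$ is monotone submodular and
\[
\OPT_k(f')\ge\big(1-\psi(\theta^\star)-o(1)\big)\TRIV_k\qquad\text{for all }k.
\]
The $o(1)$ terms are uniform over typical graphs $G$, collections $\Q$ and $k$.
\end{lemma}
\begin{proof}
For $S\in\Q$ and $y=\one_{N\setminus S}$ we have $\Pi\phi(y)=\phi(y)$, so $h^\circ(y)=h(y)$ and $f'(S)=f(S)$. In particular $f'(\emptyset)=0$.

The rank of $\Pi$ is at most $|\Q|$, so $\E\|\Pi X\|_2^2\le\kappa|\Q|$. With probability $1-o(1)$, the set $O$ is balanced and $\|\Pi X\|_2^2\le n\kappa|\Q|$. Assume that both hold. By Cauchy--Schwarz and Lemma~\ref{lem:cov},
\begin{equation}\label{eq:small}
|h^\circ(y)|\le n^{-\Omega(L)}\le n^{-r-1}\qquad\text{for all }y\in\{0,1\}^N.
\end{equation}

Let $|J|\in\{1,2\}$. We claim that $|\partial_Jh^\circ|\le(4/n)\,\partial_JF$ on the whole cube. Suppose that $\partial_Jh^\circ(y)\ne0$. Then $\partial_J\phi_T(y)\ne0$ for some $T$. This clique contains $J$, and $y=1$ on those of its first $r$ vertices that are outside $J$. Some $r-|J|$ of these vertices complete $J$ to an $r$-clique, so $\partial_JF(y)\ge r!/M_r\ge n^{-r}$ by \eqref{eq:dF}. On the other hand, $|\partial_Jh^\circ(y)|\le4n^{-r-1}$ by \eqref{eq:small}. This proves the claim.

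Together with Lemma~\ref{lem:transfer}(a), the claim gives
\[
\partial_JF'=\sigma\,\partial_JF+(1-\sigma)\big(\partial_J(F+h)-\partial_Jh^\circ\big)\ge\big(\sigma-4\sqrt\Delta-4/n\big)\partial_JF\ge0.
\]
For distinct $a,b\notin S$ and $y=\one_{N\setminus S}$,
\[
f'_S(a)=\frac{M_r}{r!}\partial_{\{a\}}F'(y),\qquad f'_S(a)-f'_{S+b}(a)=\frac{M_r}{r!}\partial_{\{a,b\}}F'(y).
\]
Thus $f'$ is monotone and submodular.

By Lemma~\ref{lem:transfer}(b) and \eqref{eq:small}, $F'(\one_{N\setminus O})=\Phi(0,1)\pm o(1)$. Lemma~\ref{lem:poly}(b) then gives $f'(O)\ge(1-\psi(\theta^\star)-o(1))m$. By submodularity, $\OPT_k(f')\ge\min\{1,k/|O|\}f'(O)$. The lemma follows because $|O|=(1\pm2\eta)n/r$.
\end{proof}

\subsection{The threshold}

It remains to choose the parameters. A small ratio $\alpha/\alpha'$ makes the hidden set cover almost everything. A value of $\alpha$ close to $1/2$ hides it from the largest number of evaluations.

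\begin{theorem}\label{thm:main}
Fix $r\ge2$, $\epsilon\in(0,1)$ and $\beta\in(0,1/2)$. There is $\delta=\delta(r,\beta)>0$ with the following property. Let $p\le1/2$ satisfy $L=\log n/\log(1/p)\to\infty$, and let $f$ be the $r$-clique coverage function of $G\sim G(n,p)$. With high probability:
\begin{enumerate}
\item[(a)] Every $\Q$ with $|\Q|\le n^{\epsilon^2L/400}$ has $U_k(f,\Q)\ge(1-\epsilon)\TRIV_k$ for all $k$.
\item[(b)] Every $\Q$ with $|\Q|\le n^{\beta L}$ has $U_k(f,\Q)\ge(1+\delta)\OPT_k(f)$ for $k=\lfloor n/r\rfloor$.
\item[(c)] \Rec{} evaluates a collection $\Q$ of $O(n^{L/2+4})$ sets with $U_k(f,\Q)=\OPT_k(f)$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b) we add $\emptyset$ to $\Q$ and apply Lemma~\ref{lem:fool}. For each of the two choices of parameters below, $G$ is typical with high probability, and the lemma then applies to every $\Q$.

For (a), take $\gamma=1/2$, $\alpha=\epsilon^2/400$ and $\alpha'=1/100-\alpha$. Both left sides in \eqref{eq:params} are at most $2(\alpha+\alpha')=1/50$, so both conditions hold. We have $\beta^\star>\epsilon^2/400$ and $\psi(\theta^\star)\le\theta^\star=\epsilon/2$.

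For (b), choose $\alpha<1/2$ with $2\alpha(1-\alpha)>\beta$ and let $\gamma=1/2-\alpha$. Both conditions in \eqref{eq:params} hold for a small enough constant $\alpha'>0$. Then $\theta^\star<1$, so $1-\psi(\theta^\star)>\rho_r$. For $k=\lfloor n/r\rfloor$ we have $\TRIV_k=(1-o(1))m$, while $\OPT_k(f)=(\rho_r\pm o(1))m$ by Proposition~\ref{prop:dual}(a). Any $\delta>0$ with $(1+\delta)\rho_r<1-\psi(\theta^\star)$ will do.

Part (c) is Theorem~\ref{thm:rec} together with Lemma~\ref{lem:cliques}.
\end{proof}

By part (a) and Proposition~\ref{prop:dual}(b), a sound method with $n^{o(L)}$ evaluations returns at least $1-o(1)$ times the bound of \Dual{} with $\mathcal S=\{\emptyset\}$, for every $k$. By parts (b) and (c), certifying a ratio of $1-o(1)$ at $k=\lfloor n/r\rfloor$ takes $n^{(1/2\pm o(1))L}$ evaluations. We do not determine the exact ratio that $n^{\beta L}$ evaluations can certify for a fixed $\beta\in(0,1/2)$.

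\subsection{Methods that may err}

The function $f'$ depends on $\Q$, so Theorem~\ref{thm:main} does not cover randomized methods with a positive probability of error. We do not know whether such methods can do better when they see exact values. Our lower bounds do extend to them when values are rounded, even to a superpolynomially fine grid.

\begin{theorem}\label{thm:mc}
In the setting of Theorem~\ref{thm:main}, the following holds with high probability over $G$. Suppose that the oracle rounds each value to the nearest multiple of $1/R$, for an integer $R\ge1$. Consider a randomized method that makes at most $q$ evaluations and, for each monotone submodular function, returns a valid upper bound with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $qR^2\le n^{\epsilon^2L/400}$, then for each $k$ it returns at least $(1-\epsilon)\TRIV_k$ on $f$ with probability at least $2/3-o(1)$.
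\item[(b)] If $qR^2\le n^{\beta L}$ and $k=\lfloor n/r\rfloor$, then it returns at least $(1+\delta)\OPT_k(f)$ on $f$ with probability at least $2/3-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the parameters from the corresponding part of Theorem~\ref{thm:main}, and build $f'$ with $\Q=\{\emptyset\}$. With probability $1-o(1)$ over $O$, it satisfies the conclusion of Lemma~\ref{lem:fool}. For a fixed set $S$ with $y=\one_{N\setminus S}$, Lemma~\ref{lem:cov} gives
\[
\E\big(f'(S)-f(S)\big)^2\le n^{2r}\,\E\big(X\cdot(I-\Pi)\phi(y)\big)^2\le n^{2r}\kappa\|\phi(y)\|_2^2\le n^{-(\beta^\star-o(1))L}.
\]
Since $f(S)$ is an integer, the rounded answers for $f$ and $f'$ agree whenever $|f'(S)-f(S)|<1/(2R)$. Fix the random choices of the method and consider its run on $f$. By Markov's inequality and a union bound, the run on $f'$ is different with probability at most $4qR^2n^{-(\beta^\star-o(1))L}=o(1)$ over $O$. Whenever $f'$ is monotone submodular, the method returns at least $\OPT_k(f')$ on it with probability at least $2/3$. Averaging over $O$ proves both parts.
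\end{proof}

\end{document}
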